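# How Much Footstep Adjustment Helps: Tight Query Bounds for Mode Sampling in Bipedal Walking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completeness proof for Randomized Possibility Graphs calls for roughly $F\delta^{-3}$ foot placement samples, where $F$ is the area around the guide route and $\delta$ is the tolerance of a solution. We determine how far this falls when a sample can be moved to the nearest valid placement. We work in the reachability model of that proof, with reversible steps, a known reachable space that satisfies a cone condition, and arbitrary closed sets of valid placements. An adaptive sampler then needs only $O(F\delta^{-2})$ queries, even if the footholds have zero volume. For every robot whose relative foot yaw spans less than $\pi$, this is optimal in the worst case, and removing either adjustment or adaptivity brings back $\Omega(F\delta^{-3})$. The amount of adaptivity needed depends on the robot. Two stages suffice if the reachable space is smooth. If it has sharp tips at both yaw limits, the optimal cost of a fixed number $k$ of stages is $\Theta(F\delta^{-2/(1-3^{-k})})$.

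## I. Introduction

A humanoid crossing difficult ground must choose candidate foot placements before it can plan motions between them. Each candidate requires an evaluation of the terrain and adds work for the whole body planner. It is therefore useful to know how few candidates can guarantee a solution.

The Multi-modal PRM of Hauser and Latombe [1] plans through a given finite set of contacts. The Randomized Possibility Graph (RPG) of Grey, Ames and Liu [2] produces these contacts by sampling near a guide route. Its analysis in [3] surrounds a solution with $M$ cylinders of interchangeable placements. If the smallest has radius $r_m$ and height $\Delta\theta_m$, then $N$ samples per foot from a region of area $F$ fail with probability at most
$$M\left(1-\frac{r_m^2\,\Delta\theta_m}{2F}\right)^{N}.$$
For cylinders of size $\delta$, this asks for $O(F\delta^{-3}\log M)$ samples. It gives no guarantee for footholds of zero volume.

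As a possible remedy for small footholds, [3] points to Chestnutt et al. [4], who use terrain data to adjust invalid footsteps. Griffin et al. [5] also shift footsteps within their support regions. We know of no bound on the samples that adjustment saves.

Finite-sample guarantees for roadmaps are given by Tsao, Solovey and Pavone [6], whose upper and lower bounds scale as $\delta^{-d}$ in fixed dimension $d$, and by Shaw et al. [7]. They concern sample sets chosen without feedback from the environment. Subdivision methods [8] use feedback to refine near obstacle boundaries, but the boundary of an arbitrary terrain can meet every cell.

We model adjustment by the nearest-neighbor queries of Har-Peled et al. [9], and we borrow their use of such a query to find a nearly extreme point. Our counting uses the random sampling technique of Clarkson and Shor [10]. Similar stage schedules and $\log\log$ stage counts occur for batched Lipschitz bandits [11], and our multi-stage lower bound follows the pattern of pointer chasing [12].

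In this paper, we find the worst-case number of terrain queries needed for Mode Sampling. The table assumes reversible steps and the cone condition of Section II. Its lower bounds also assume a yaw range below $\pi$, and they apply to randomized samplers with constant success probability. The upper bounds are deterministic.

| Query | Stages | Reachable space | Number of queries |
|---|---|---|---|
| Validity test (footholds of size $\delta$) | any | any | $\Theta(F\delta^{-3})$ |
| Adjustment | one | any | $\Theta(F\delta^{-3})$ |
| Adjustment | unlimited | any | $\Theta(F\delta^{-2})$ |
| Adjustment | two or more | smooth | $\Theta(F\delta^{-2})$ |
| Adjustment | fixed $k$ | pointed | $\Theta(F\delta^{-2/(1-3^{-k})})$ |

The first row is the familiar argument of hiding a small target. The improvement to $\delta^{-2}$ comes from refining along boundaries of reachable regions. These boundaries have bounded area however complicated the terrain is. We also show that the improvement can fail for irreversible steps, and that our hard terrains can be built from posts for a robot with studded soles.

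## II. Problem Definition

### A. Modes

A foot placement is an element $x=(p(x),\theta(x))$ of $SE(2)$. The unit of length is the longest step, $\mathcal R_{\max}=1$. We use the Euclidean distance $d$ in position and yaw, with yaw taken modulo $2\pi$, and write $B(x,r)$ for a closed ball. Left multiplication is an isometry that is affine in these coordinates. Right multiplication satisfies
$$d(xa,x'a)\le(1+|p(a)|)\,d(x,x').\tag{1}$$

The robot is described by a nonempty compact *reachable space* $\mathcal R$, with $|p(a)|\le1$ for $a\in\mathcal R$. A left placement $x$ and a right placement $y$ form a *step* if $x^{-1}y\in\mathcal R$. As in [3], a step can be taken in either direction. We write $\mathcal R(x)=x\mathcal R$ and $\mathcal R(y)=y\mathcal R^{-1}$.

We assume a *cone condition*. There is $\gamma\in(0,1/4]$ such that each $a\in\mathcal R$ has a unit vector $n$ with
$$B(a+tn,\gamma t)\subseteq\mathcal R\qquad(0\le t\le\gamma),$$
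and the same holds for $\mathcal R^{-1}$. Every set $\mathcal R(x)$ inherits this condition. It holds for finite unions of convex bodies, and for compact domains with $C^2$ boundary, which we call *smooth*.

The lower bounds assume *limited yaw*: the yaws in $\mathcal R$ lie in an arc shorter than $\pi$. After turning the left foot's reference frame, the extreme yaws are $\pm w$ with $0<w<\pi/2$. Choose $a^\pm\in\mathcal R$ attaining them, and $\kappa\in[0,1]$ such that
$$\kappa\,|p(a)-p(a^\pm)|\le|\theta(a)-\theta(a^\pm)|\qquad(a\in\mathcal R).\tag{2}$$
The value $\kappa=0$ always works. We call $\mathcal R$ *pointed* if it has limited yaw and some $\kappa>0$ works. A convex polytope with limited yaw is pointed when each extreme yaw occurs at a single vertex.

### B. Slack and Clearance

A *terrain* is a pair of nonempty closed sets of valid placements, one for each foot. A *plan* is a sequence of valid placements, from a given start to a given goal, in which consecutive placements form steps.

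A plan has *slack* $\delta$ if, for each of its steps $(x,y)$, every pair in $B(x,\delta)\times B(y,\delta)$ is a step. It has *clearance* $\delta$ if all these balls are also valid. Up to constant factors, clearance $\delta$ is the hypothesis of [3] with cylinders of size $\delta$. Slack alone allows footholds of zero volume.

Let $\mathcal F$ be the planar $\rho$-neighborhood of the guide route, and let $F$ be its area. We assume $\rho\ge2$, as recommended in [3]. An instance promises a plan of slack $\delta$ whose positions lie in $\mathcal F$.

Let $P$ be the $\rho/4$-neighborhood of the route. A maximal $\rho$-separated subset of the route, with $N$ points, gives $N$ disjoint discs of radius $\rho/4$ in $P$ and $N$ discs of radius $2\rho$ that cover $\mathcal F$. Hence $P$ contains $\Omega(F)$ disjoint squares of side $1/4$, and $O(F)$ unit squares cover the 2-neighborhood of $\mathcal F$.

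Implied constants depend only on the robot. We take $\delta$ to be smaller than such a constant.

### C. Mode Samplers

A sampler knows $\mathcal R$, $\mathcal F$, $\delta$, the start and the goal. It learns about the terrain through queries, each naming a foot and a placement.

- A *test* returns the placement if it is valid.
- An *adjustment* returns a nearest valid placement. Ties are broken by a fixed rule applied to the set of nearest placements.

An adjustment can simulate a test. A *$k$-stage* sampler submits $k$ batches of queries, each chosen using the earlier answers.

Let $K$ consist of the start, the goal and the answers so far. The *step graph* joins the members of $K$ that form steps. The sampler *succeeds* if this graph connects the start to the goal.

We use half-open dyadic cubes of side $h=2\pi2^{-m}\le1/2$, with one copy for each foot. A placement or cube is *over $\mathcal F$* if it meets $\mathcal F\times S^1$. Querying all centers of such cubes at a side comparable to $\delta$ gives the $O(F\delta^{-3})$ entries of the table. Finally, put
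$$\alpha_k=\frac{2}{1-3^{-k}},$$
so that $\alpha_1=3$, $\alpha_2=9/4$, and $\alpha_k\to2$.

## III. Proof of Completeness

We first bound the number of cubes near the boundary of a union of reachable regions. We then show that a sampler needs to refine only near such boundaries.

### A. Boundaries of Reachable Regions

**Lemma 1.** *Let $z,z'$ be placements of opposite feet, and let $h\le1/2$.*

*(a) If $B(z,h)\times B(z',h)$ contains a step, then $d(z,\mathcal R(z'))\le3h$.*

*(b) If $B(z,4h)\subseteq\mathcal R(z')$, then every pair in $B(z,h)\times B(z',h)$ is a step.*

*Proof.* Take $(x,x')$ in the product and write $x=x'a$. This pair is a step exactly when $z'a\in\mathcal R(z')$. If it is a step, then $|p(a)|\le1$, and (1) gives $d(z'a,z)\le3h$. Under the hypothesis of (b) we have $|p(a)|\le1+2h\le2$, so (1) gives $d(z'a,z)\le4h$. ∎

For a set $X$ of placements of one foot, define its *shell* $S_r(X)$ as the set of placements $z$ of the other foot such that

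- $d(z,\mathcal R(x))\le3r$ for some $x\in X$, and
- $B(z,4r)\subseteq\mathcal R(x)$ for no $x\in X$.

**Lemma 2.** *For every $X$ and every $r\ge h$, the shell $S_r(X)$ contains $O(Fr/h^3)$ centers of cubes of side $h$ over $\mathcal F$.*

*Proof.* The claim is trivial for $r\ge1$. Otherwise, cover the centers by $O(F)$ boxes of diameter at most $\gamma$, and fix one box. For each center $z$ in the shell, choose $x\in X$ and $a\in\mathcal R(x)$ with $d(z,a)\le3r$. Let $n_z$ be a cone direction of $\mathcal R(x)$ at $a$.

Split these centers into $O(1)$ groups, so that within a group every $n_z$ is within $\gamma/2$ of one unit vector $n$. Cover the box by $O(r^{-2})$ prisms parallel to $n$, with cross-sections of diameter $r$.

Suppose $z$ and $z'$ share a group and a prism. After possibly exchanging them, $z'=z+tn+e$ with $0\le t\le\gamma$, $e\perp n$ and $|e|\le r$. Then
$$|z'-(a+tn_z)|\le4r+\gamma t/2.$$
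If $t\ge16r/\gamma$, it follows that $B(z',4r)\subseteq B(a+tn_z,\gamma t)\subseteq\mathcal R(x)$. This is impossible because $z'$ is in the shell. Each group therefore occupies a length $O(r)$ of each prism, which holds $O(r^3/h^3)$ centers. ∎

### B. Completeness of Staged Sampling

Fix dyadic sides $h_1>h_2>\cdots$, ending at a side of at most $\delta/2$. The first candidates are all cubes of side $h_1$ over $\mathcal F$. A stage with side $h$ proceeds as follows.

1. Adjust the center $z_c$ of every candidate $c$. Call $c$ *live* if its answer lies in $B_c=B(z_c,h)$. Every candidate containing a valid placement is live.
2. An *anchor* of a live cube $c$ is a placement $y\in K$ with $B_c\subseteq\mathcal R(y)$. All anchors of $c$ are adjacent to its answer, so they lie in one component of the step graph.
3. Put the cubes anchored in the same component into one *class*. Each live cube without an anchor is a class by itself.
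4. Call two live cubes $c,c'$ *partners* if they are in different classes and $B_c\times B_{c'}$ contains a step. A cube with a partner is *active*. The next candidates are the subcubes over $\mathcal F$ of the active cubes.

**Lemma 3.** *On every terrain, a stage with side $h$ has $O(Fh^{-2})$ active cubes.*

*Proof.* Color the classes red or blue, independently and uniformly. An active cube is red and has a blue partner with probability at least $1/4$. Fix a foot, and let $X$ be the set of centers of the blue cubes of the other foot.

Let $c$ be red with a blue partner. By Lemma 1(a), $z_c$ satisfies the first condition for membership in $S_h(X)$. Suppose $B(z_c,4h)\subseteq\mathcal R(z_{c'})$ for some blue $c'$. By Lemma 1(b), the answers of $c$ and $c'$ are adjacent, and each anchors the other cube. The cubes then share a class, which contradicts their colors.

Thus $z_c\in S_h(X)$. Lemma 2 bounds the number of such cubes for every coloring, and taking expectations finishes the proof. ∎

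**Theorem 1.** *Assume reversible steps and the cone condition. For every $k\ge1$, a deterministic $k$-stage sampler succeeds on every instance using $O(F\delta^{-\alpha_k})$ adjustments. The constant depends only on $\gamma$. In particular, $O(F\delta^{-2})$ adjustments suffice in $\lceil\log_3\ln(1/\delta)\rceil$ stages.*

*Proof.* Fix a plan of slack $\delta$ over $\mathcal F$, and follow the nested cubes that contain each of its placements. Their balls $B_c$ are nested as well.

Consider a step $(x,y)$ of the plan. Both cubes are live in the first stage. If both are live and lie in different classes, they are partners, so both are live in the next stage. If both are live in the last stage, their balls lie in $B(x,\delta)$ and $B(y,\delta)$. Their answers are then adjacent, and each anchors the other cube. Hence, at some stage, the cubes of $x$ and $y$ are anchored in the same component.

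An intermediate placement belongs to two steps and so has two such stages. The answer for its cube at the later stage is adjacent to the anchors from both stages. All these anchors therefore lie in one component of the final graph. The start and goal are adjacent to the anchors of their own cubes, so the sampler succeeds.

To choose the sides, set
$$\tilde h_j=2^{k-j}\,\delta^{(1-3^{-j})/(1-3^{-k})}\qquad(0\le j\le k).$$
Skip the indices with $\tilde h_j>1$, which include $j=0$. For each remaining index, use the largest dyadic side that is at most $\tilde h_j/2$. By Lemma 3, stage $j$ costs
$$O\big(F\,\tilde h_{j-1}/\tilde h_j^{3}\big)=O\big(4^{j-k}F\delta^{-\alpha_k}\big).$$
This also holds for the first stage performed, since there $\tilde h_{j-1}>1$. Summing over $j$ gives the bound. The last claim follows from $\alpha_k-2=2/(3^k-1)$. ∎

If $\delta$ is unknown, the sampler can halve the side at every stage. It still succeeds within $O(F\delta^{-2})$ adjustments.

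### C. Completeness in Two Stages

For a smooth reachable space, one coarse stage already reveals most of the connectivity. We use Radon's theorem: any five vectors in $\mathbb R^3$ can be split into two groups whose convex hulls intersect.

**Theorem 2.** *If steps are reversible and $\mathcal R$ is smooth, a deterministic two-stage sampler succeeds on every instance using $O(F\delta^{-2})$ adjustments.*

*Proof.* Write $\mathcal R=\{\phi\ge0\}$, where $\phi$ is $C^2$, equals $-1$ outside a compact set, and has nonzero gradient wherever it vanishes. For left $x$ and right $y$, put $f(x,y)=f(y,x)=\phi(x^{-1}y)$. Choose $A\ge1$ bounding the gradient and Hessian of $f$. Then
$$f(x+e,y+e')\ge f(x,y)+\nabla_xf\cdot e+\nabla_yf\cdot e'-A\big(|e|^2+|e'|^2\big).\tag{3}$$
By compactness and left invariance, some $\nu\in(0,1]$ satisfies
$$|f(z,y)|\ge\nu\min\{1,d(z,\partial\mathcal R(y))\}\tag{4}$$
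for both feet. Put $s_0=\nu\delta/2$. Every step of the promised plan has $f\ge2s_0$.

*First stage.* Take the largest dyadic side $\xi$ with $4A\xi^2\le s_0$. Adjust all centers of cubes of this side over the 1-neighborhood of $\mathcal F$. This costs $O(F\delta^{-3/2})$.

For every valid $x$ over $\mathcal F$ and every vector $n$ with $|n|\le A$, the set $K$ now contains a placement $x+e$ of the same foot with
$$n\cdot e\ge A|e|^2-s_0.\tag{5}$$
Indeed, some query equals $x+n/(4A)+\zeta$ with $|\zeta|\le\xi$. Its answer $x+e$ is no farther from it than $x$ is. Therefore
$$|e|^2\le\frac{n\cdot e}{2A}+2\zeta\cdot e\le\frac{n\cdot e}{2A}+\frac{|e|^2}{2}+2\xi^2,$$
which gives (5).

For a component $C$ of the graph after this stage, let $D_C(z)$ be the maximum of $f(z,y)$ over placements $y\in C$ of the foot opposite to $z$. Ignore components with no such placement. We need two facts.

(i) *Each step $(x,y)$ of the plan has a component $C$ with $D_C(x),D_C(y)\ge s_0$.* Apply (5) at $x$ with $n=\nabla_xf$ and at $y$ with $n=\nabla_yf$, obtaining $x',y'\in K$. By (3), $f(x',y')\ge0$ and $f(x,y'),f(x',y)\ge s_0$. Take the component containing $x'$ and $y'$.

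(ii) *A valid $x$ over $\mathcal F$ has $D_C(x)\ge s_0$ for at most four components.* Otherwise, choose $y_1,\dots,y_5$ in distinct components with $f(x,y_i)\ge s_0$. Let $n$ lie in both convex hulls of a Radon partition of the vectors $n_i=\nabla_xf(x,y_i)$. Take $x+e$ from (5). Each group has an index with $n_i\cdot e\ge n\cdot e$, and (3) gives $f(x+e,y_i)\ge0$ for that index. Thus $x+e\in K$ joins two distinct components, a contradiction.

*Second stage.* Let $D_1(z)\ge D_2(z)\ge\cdots$ be the sorted values $D_C(z)$. Omitting any terms that do not exist, define
$$s(z)=\max\big\{s_0,\ \min\{1,|D_1(z)|,\dots,|D_4(z)|\}\big\}.$$
This function is $A$-Lipschitz. For every dyadic side $h$, adjust each center $z$ of a cube over $\mathcal F$ for which $s(z)\le5Ah$.

Let $x$ be a placement of the plan. Choose the dyadic side $h$ with $s(x)/(4A)<h\le s(x)/(2A)$. The center of the cube containing $x$ is queried, and its answer is within $2h\le s(x)/A$ of $x$. By (ii), every component with $D_C(x)\ge s_0$ has $D_C(x)\ge s(x)$. The answer is therefore adjacent to all these components. Together with (i), this connects the start to the goal.

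*Cost.* Only sides $h\ge s_0/(5A)$ are used. Those with $5Ah\ge\nu$ cost $O(F)$ in total. For any other side, put $r=5Ah/\nu$, so that $h\le r<1$. Each queried center $z$ has $|D_i(z)|\le\nu r$ for some $i\le4$.

Keep each component independently with probability $1/2$, and let $X$ be the kept placements of the opposite foot. With probability at least $1/16$, the $i$th component is kept and those before it are not. Then $\max_{y\in X}f(z,y)=D_i(z)$, and (4) gives $z\in S_r(X)$. By Lemma 2, this side costs $O(Fh^{-2})$. The sum over sides is $O(F\delta^{-2})$. ∎

## IV. Proof of Optimality

Throughout this section the robot has limited yaw. Our terrains let it walk along the whole route at either of two headings. Turning from one heading to the other requires a single hidden foothold.

### A. A Hidden Turn

Set
$$\eta=\min\{\gamma^2/8,\ (\pi/2-w)/4\},\qquad\epsilon_0=(16/\gamma+8)\delta.$$
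Since $\mathcal R$ contains a ball of radius $\gamma^2$, we have $w\ge8\eta$.

Choose $\epsilon\in[\epsilon_0,\eta]$ and a $\kappa$-Lipschitz function $\tau:\mathbb R^2\to[-\eta,\eta]$. Define the *height* $H(u)=\theta(u)-\tau(p(u))$ for yaws in $(-\pi,\pi)$. It is 2-Lipschitz in these coordinates.

Restrict left yaws to $[-\pi/2,\pi/2]$ and right yaws to $[-2w,2w]$. Within these ranges, the allowed placements are the following.

| | Low | High |
|---|---|---|
| Left $x$ | $H(xa^+)\le\epsilon$ | $H(xa^-)\ge-\epsilon$ |
| Right $y$ | $H(y)\le-2\epsilon$ | $H(y)\ge2\epsilon$ |

A *gate* is an additional allowed ball $B(g,2\delta)$ of right placements, where $p(g)\in P$ and $|H(g)|\le\epsilon-\epsilon_0$.

For each foot, fix a closed set $\Lambda$ that comes within $\delta$ of every placement. The valid placements are the allowed placements in $\Lambda$. The main case is $\Lambda=SE(2)$, and discrete sets are used in Section V-B.

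**Lemma 4.** *There are a start and a goal, independent of $\tau$ and $g$, with the following properties. Without a gate there is no plan. With a gate there is a plan over $\mathcal F$ of slack $\delta$, which has clearance $\delta$ if $\Lambda=SE(2)$.*

*Proof.* Low left placements have negative yaw and high ones have positive yaw, so no placement is both. Allowed left and right yaws differ by at most $\pi/2+2w<2\pi-w$. Hence no step wraps around the circle. For $a\in\mathcal R$, inequality (2) gives
$$H(xa^-)\le H(xa)\le H(xa^+).$$
No step therefore joins a low placement to a high one. Our start will be low and our goal high, which proves the first claim.

Let $n$ be a cone direction at $a^+$. Put
$$t=8\delta/\gamma,\qquad b=a^++tn,\qquad b'=a^++\gamma n.$$
Then $\mathcal R$ contains $B(b,8\delta)$ and $B(b',\gamma^2)$, and $\epsilon_0=2t+8\delta$.

Let $u$ begin at the first point of the route with yaw $-2\eta$. Move it within $P$ to $p(g)$ at that yaw, and then raise its yaw until $u=g$. Throughout, $H(u)\le\epsilon-\epsilon_0$ and $|\theta(u)|\le2\eta$. Place the left foot at $ub^{-1}$ and the right foot at $ub^{-1}b'$.

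If $x\in B(ub^{-1},2\delta)$, then (1) gives $d(xa^+,u)\le4\delta+t$, so $H(xa^+)\le\epsilon$. Also $|\theta(x)|\le w+3\eta$. Thus $x$ is allowed and low.

We have $w-t\le\theta(b)\le w$ and $|\theta(b')|\le w-\gamma^2$. Every placement in $B(ub^{-1}b',2\delta)$ therefore has yaw in $[-2w,-5\eta]$. It too is allowed and low.

For sufficiently close points $u,u'$ of the path, $\mathcal R(ub^{-1})$ contains $B(u'b^{-1}b',8\delta)$. At the end, $\mathcal R(gb^{-1})$ contains $B(g,8\delta)$. By Lemma 1(b), a fine subdivision of the path gives a walk to $g$ of slack $2\delta$, all of whose $2\delta$-balls are allowed. Its positions are within distance 1 of $P$.

The symmetric construction uses $a^-$ and begins at the last point of the route with yaw $2\eta$. It gives a walk from a high left placement to $g$. Join the two walks and move each placement to a nearest point of $\Lambda$. The resulting plan lies over $\mathcal F$ and has the stated slack and clearance. Its endpoints do not depend on $\tau$ or $g$. ∎

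An adjustment may reveal information about distant terrain. The next lemma gives a way to prevent this.

**Lemma 5.** *Let $Z,U\subseteq B(o,R)$, written in coordinates centered at $o$. Suppose that $m>0$ and*
$$\sup_{u\in U}n\cdot u\ \ge\ \sup_{x\in Z}n\cdot x+m$$
*for every unit vector $n$. If $U$ stays valid, changing the terrain inside $Z$ does not affect any adjustment farther than $R^2/m$ from $o$.*

*Proof.* Write any lift of the query to $\mathbb R^3$ as $Tn$, with $|n|=1$ and $T>R^2/m$. Its squared distance to $Z$ exceeds its squared distance to $U$ by at least $2Tm-R^2>R^2$. Taking the minimum over lifts shows that no nearest valid placement lies in $Z$. ∎

Suppose that $\epsilon=\epsilon_0$ and $H(g)=0$. The points at planar distance $\epsilon$ from $g$ and at yaw offset $\pm4\epsilon$ have $|H|\ge3\epsilon$. Their $\delta$-balls are thus allowed. Let $U$ consist of the points of $\Lambda$ in these balls. Lemma 5 applies to the gate with $R=5\epsilon$ and $m=\epsilon/2$, and gives:

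$(\ast)$ *The gate affects only right-foot queries within $50\epsilon$ of $g$.*

### B. Lower Bounds for Every Robot with Limited Yaw

**Theorem 3.** *Assume the cone condition and limited yaw. Fix any route and any $\rho\ge2$. In each case below, there is a distribution of instances with clearance $\delta$ on which every sampler making at most $Q$ queries has the stated success probability.*

*(a) Tests, in any number of stages: $O(Q\delta^3/F)$.*

*(b) Adjustments, in one stage: $O(Q\delta^3/F)$.*

*(c) Adjustments, in any number of stages: $O(Q\delta^2/F)$.*

*Proof.* Compare the run with a gate to the *gateless run*, which uses the same $\tau$ and the same random choices of the sampler. The gateless run fails. Success therefore requires that it make a query whose answer the gate would change.

For (a), take $\tau=0$ and $\epsilon=\eta$, and choose $g$ uniformly in $P\times[-\eta/2,\eta/2]$. The gateless run is independent of $g$. Each of its tests lies in the gate with probability $O(\delta^3/F)$.

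For (b), take $\epsilon=\epsilon_0$ and choose $g$ uniformly in $P\times[-\eta,\eta]$. Let $\tau$ be the constant $\theta(g)$. A single batch of queries is independent of $g$. By $(\ast)$, each query is affected with probability $O(\delta^3/F)$.

For (c), take $\tau=0$ and $\epsilon=\epsilon_0$, and choose $g$ uniformly in $P\times\{0\}$. The gateless run is independent of $g$. By $(\ast)$, each query is affected with probability $O(\delta^2/F)$.

A union bound finishes each case. ∎

### C. Lower Bounds for Pointed Reachable Spaces

When $\kappa>0$, the function $\tau$ can be rough. We use this roughness to reveal the yaw of the gate one scale at a time.

**Theorem 4.** *Assume the cone condition, and let $\mathcal R$ be pointed. There is a constant $C$, depending only on the robot, with the following property. For every route, $\rho\ge2$ and $k\ge1$, there is a distribution of instances with clearance $\delta$ on which every $k$-stage sampler making at most $Q$ adjustments succeeds with probability at most*
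$$C^k\,Q\,\delta^{\alpha_k}/F.$$

*Proof.* Put $\epsilon=\epsilon_0$, $\lambda=6/\kappa$, $\ell_0=\min\{\eta/3,1/(40\lambda)\}$ and $\mu=\epsilon/\ell_0=\Theta(\delta)$. If $\mu^{\alpha_k-2}>1/20$, then $\delta^2=O(\delta^{\alpha_k})$, and Theorem 3(c) suffices. Otherwise define
$$\ell_j=\ell_0\,\mu^{(1-3^{-j})/(1-3^{-k})}\qquad(0\le j\le k).$$
These scales satisfy
$$\ell_k=\epsilon,\qquad\frac{\ell_j}{\ell_{j-1}}=\mu^{\alpha_k3^{-j}}\le\mu^{\alpha_k-2}\le\frac1{20},\qquad\frac{\ell_j^3}{\ell_{j-1}}=\ell_0^2\,\mu^{\alpha_k}.\tag{6}$$

*The terrain.* We construct a forest of depth $k$. A node $v$ of depth $j$ owns a planar disc with center $p_v$ and radius $5\lambda\ell_j$. There are $\Omega(F)$ roots, with disjoint discs in $P$. For $j<k$, the concentric disc of radius $\lambda\ell_j$ is the *plateau* of $v$. Pack $\lfloor\ell_j/(10\ell_{j+1})\rfloor^2$ child discs into it on a square grid. The number of nodes at depth $j$ is then
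$$N_j=\Omega\big(400^{-j}F/\ell_j^2\big).\tag{7}$$

Give each nonleaf $v$ of depth $j$ an independent *label* $\omega_v$, uniform in $[-\ell_j/2,\ell_j/2]$. Define its *bump* as a function of $r=|p-p_v|/(\lambda\ell_j)$. It equals $\omega_v$ for $r\le1$. At $r=2,3,4,5$ it takes the values $0,\ 3\ell_j,\ -3\ell_j,\ 0$. It is linear in between and vanishes for $r\ge5$. Thus each plateau is surrounded by a ridge and a trench.

Let $\tau$ be the sum of all bumps. Their sloping parts are disjoint and have slope at most $6/\lambda$, so $\tau$ is $\kappa$-Lipschitz. By induction from the leaves, the bumps in the subtree of $v$ sum to at most $3\ell_j$ in absolute value, and to at most $\ell_j$ where $r\le2$. In particular, $|\tau|\le\eta$.

Let $t_v$ be the sum of the labels of the proper ancestors of $v$, and put $z_v=(p_v,t_v)$. The gate is centered at $z_v$ for a uniformly random leaf $v$, chosen independently of the labels. It has $H(g)=0$, so Lemma 4 and $(\ast)$ apply.

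*What a query reveals.* The *mark* of a right query is the query itself. A left query $z$ has the two marks $za^+$ and $za^-$. Put $D=200\lambda^2$. A query *probes* a node $v$ of depth $j$ if one of its marks is within $D\ell_j$ of $z_v$.

We claim that, in the gateless terrain, a query that does not probe a nonleaf $v$ has an answer independent of the labels in the subtree of $v$.

Write $\ell=\ell_j$. Those labels change $\tau$ only where $r\le2$, and there $\tau$ stays within $\ell$ of $t_v$. Since $2\epsilon\le\ell$, right validity can change only in the cylinder
$$Z=\{r\le2,\ |\theta-t_v|\le2\ell\}.$$
Left validity can change only in $Z(a^+)^{-1}$ and $Z(a^-)^{-1}$.

For $i=3,4,5$, let $U_i$ be the pair of circles $r=i$, $\theta=t_v\pm3\ell$. Whatever the labels in the subtree, $H\le0$ on $U_3$, $H\ge0$ on $U_4$, and $|H|=3\ell$ on $U_5$. The $\delta$-balls around the left placements $U_3(a^+)^{-1}$ and $U_4(a^-)^{-1}$, and around the right placements $U_5$, are therefore always allowed. We use the points of $\Lambda$ in these balls to shield the three corresponding regions.

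Right multiplication by $(a^\pm)^{-1}$ takes an offset $(e,s)$ from $z_v$ to an offset $(e+e',s)$ from the image of $z_v$, where $|e'|\le|s|$. So in a unit direction $(n_p,n_\theta)$, each changing region extends at most
$$(2\lambda+2)\ell\,|n_p|+2\ell\,|n_\theta|,$$
while its shield extends at least
$$(3\lambda-3)\ell\,|n_p|+3\ell\,|n_\theta|-\delta.$$
Since $\lambda\ge6$, Lemma 5 applies with $m=\ell/2$ and $R=7\lambda\ell$. This gives $R^2/m=98\lambda^2\ell$. By (1), a query that does not probe $v$ is farther than this from each relevant center. The claim follows.

*One scale per stage.* Consider the gateless run. For a node $v$ of depth $j$, let $E_v$ be the event that no query in stages $1,\dots,j$ probes $v$. This always holds for roots. By $(\ast)$, the sampler fails if $E_v$ holds for the leaf carrying the gate.

Let $v$ have depth $j-1$, and let $v'$ be a child of $v$. Condition on the sampler's random choices and on all labels outside the subtree of $v$. By the claim, if $E_v$ holds for one choice of the remaining labels, the first $j-1$ stages are identical for all choices. Thus $E_v$ is determined by the conditioning. When it holds, so are the queries of the first $j$ stages.

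The yaw $t_{v'}=t_v+\omega_v$ is still uniform on an interval of length $\ell_{j-1}$. Let $Y_{v'}$ count the marks of the run whose planar position is within $D\ell_j$ of $p_{v'}$. A union bound gives
$$\Pr[E_v\text{ and not }E_{v'}]\le\frac{2D\ell_j}{\ell_{j-1}}\,\mathbb E[Y_{v'}].$$
Centers at depth $j$ are at least $10\lambda\ell_j$ apart, and there are at most $2Q$ marks. Hence the counts $Y_{v'}$ at that depth sum to $O(Q)$.

The depth-$j$ ancestor of the chosen leaf is uniform among the $N_j$ nodes, and it is independent of the gateless run. Summing over the first depth at which the event $E$ fails, and using (6) and (7), we obtain
$$\Pr[\text{success}]\le\sum_{j=1}^{k}O\!\left(\frac{Q\,\ell_j}{\ell_{j-1}N_j}\right)=O\!\left(\frac{400^k\,Q\,\delta^{\alpha_k}}{F}\right).\qquad∎$$

To succeed with constant probability using $O(F\delta^{-2})$ adjustments, a sampler must therefore have $\delta^{-2/(3^k-1)}=O(C^k)$. Together with Theorem 1, this shows that a pointed robot needs
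$$(1+o(1))\log_3\ln(1/\delta)$$
stages to reach the optimal cost. For a smooth robot with limited yaw, Theorems 2 and 3(b) show that the number is exactly two.

## V. Analysis

### A. The Role of Reversibility

Theorem 1 relies on the components of an undirected graph. This matters for the extension to dynamic motions suggested in [3], where a step need not be reversible. The next example uses a robot that can barely turn left. The robot depends on $\delta$, but its cone constant does not, and that is the only parameter in the constant of Theorem 1.

**Theorem 5.** *Let $\mathcal R=\{|p|\le1,\ -1\le\theta\le7\delta\}$. For either foot, allow a step from $x$ to $y$ only if $x^{-1}y\in\mathcal R$. There is a distribution of instances with clearance $\delta$ on which $Q$ adjustments, in any number of stages, succeed with probability $O(Q\delta^3/F)$. The constant is absolute.*

*Proof.* Let $J=\lfloor1/(10\delta)\rfloor$. Both feet are valid on the layers $|\theta-10j\delta|\le\delta$, for $0\le j\le J$. Both are also valid on $J$ gates of radius $\delta$, centered at $(q_j,(10j-5)\delta)$, where the $q_j$ are independent and uniform in $P$. The start and goal are in the middle of layers $0$ and $J$, at the ends of the route.

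Walking along the middle of each layer and through each gate center gives a plan of clearance $\delta$. Each gap between layers has width $8\delta$, and a step raises the yaw by at most $7\delta$. Every plan must therefore use every gate.

Gate $j$ affects only queries that lie in gap $j$ and within $5\delta$ of its center. Compare with the run in which that gate is absent. The gate is found among the first $m$ queries in its gap with probability $O(m\delta^2/F)$.

In a successful run, at least half the gaps receive at most $m=2Q/J$ queries, and their gates are all found. Markov's inequality bounds the probability of this by $O(m\delta^2/F)=O(Q\delta^3/F)$. ∎

### B. Building the Hard Terrains

The bounds of Theorems 3 and 4 hold for every admissible $\Lambda$ if clearance is replaced by slack. This lets us realize them on flat ground.

Suppose each sole has three point studs forming a scalene triangle, and the two soles are mirror images. A placement is valid when all three studs rest on point posts. For each foot, obtain $\Lambda$ from a sufficiently fine grid by small, independent, continuously distributed perturbations. Almost surely, studs belonging to two different placements never coincide and are never separated by a side length of the triangle. Fix such an outcome.

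Given any subsets of the two sets $\Lambda$, put posts under exactly their studs. The three posts supporting any valid placement must then come from a single chosen placement. Since the triangle is scalene, they determine both that placement and its foot. The valid placements are thus exactly the chosen ones.

Theorems 3 and 4 consequently hold for such a robot on fields of posts, with slack in place of clearance. Theorems 1 and 2 apply to the same instances. Uniform sampling without adjustment fails on them with probability one.

### C. Cylinders of Unequal Dimensions

The improvement over [3] does not require equal position and yaw tolerances. Suppose its cylinders have radius at least $r$ and height at least $\Delta\theta$, for known small values $r$ and $\Delta\theta$. Fix a lattice with spacings comparable to $r,r,\Delta\theta$ that meets every such cylinder. Some plan then uses only lattice points between its start and goal.

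Run the halving sampler down to a side $h$ comparable to $\max\{r,\Delta\theta\}$, and then test all lattice points in the active cubes. For each step of this plan, either its two cubes shared a class at some stage, or both of its placements are now in $K$. A plan placement in $K$ is adjacent to the anchors of its cubes, so the connectivity argument of Theorem 1 applies. By Lemma 3, the total cost is
$$O\!\left(\frac{F\,\max\{r,\Delta\theta\}}{r^2\,\Delta\theta}\right).$$
This removes the factor $\log M$ from the bound of [3] and saves a further factor of order $1/\max\{r,\Delta\theta\}$.

## VI. Conclusion

For reversible steps, under the cone condition and limited yaw, adjusting footsteps to the terrain lowers the worst-case cost of Mode Sampling by exactly one power of the tolerance. The saving requires feedback. Smooth reachable spaces need two stages to obtain it, while pointed ones need about $\log_3\ln(1/\delta)$.

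These results have three limitations. First, like the Mode Sampling theorem of [3], they treat reachability as sufficient for a step. They count terrain queries, and not whole body planning or the computation that selects the queries. Second, the hard terrains are built only for studded soles, so solid soles on ground with holes may admit a better bound. Third, for reachable spaces that are neither smooth nor pointed, such as boxes, we have determined the optimal number of queries but not the least number of stages that attains it.
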